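# Optimizing Expected Shortfall under a convex regularizer – a worst-case barrier at twice the critical ratio for Gaussian returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimization of historical Expected Shortfall (ES) breaks down when the ratio $r=N/T$ of assets to observations exceeds a critical value $r_c(\alpha)$. Suitable convex regularizers keep the solution finite beyond this point. We determine how far they can control its error uniformly in the volatilities. Returns are independent centered Gaussians with volatilities in $[1,M]$, and $N,T\to\infty$ at fixed $r$ and $M$. The error $\tilde q_0$ is the squared ratio of the out-of-sample ES to the true optimum. Under a ban on short selling, its worst-case value is bounded in $M$ for $r<2r_c$, of order $M$ at $r=2r_c$, and of order $M^2$ beyond. No permutation invariant convex regularizer improves on this by more than a constant factor, even if it is chosen with hindsight. An arbitrary convex regularizer fixed before the sample is drawn, however its strength is tuned, also has unbounded worst-case error for $r\ge 2r_c$, and error at least of order $M^2$ for $r>2r_c$. For the $\ell_p$ penalties with $p>1$ the corresponding threshold stays at $r_c$. A suitable cardinality constraint, which is not convex, keeps the error bounded at any $r$.

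## 1 Introduction

Minimizing the historical Expected Shortfall of a portfolio is a linear program [1]. When there are too many assets per observation, some zero-cost position has negative risk in the sample, and the program is unbounded. For large Gaussian portfolios this happens above a line $r=r_c(\alpha)$, where $\alpha$ is the confidence level. Ciliberti, Kondor and Mézard [2] located this line by the replica method.

The standard remedy is regularization [3]. Caccioli et al. [4] showed that an $\ell_p$ penalty with $p>1$, or a ban on short selling, removes the divergence. The $\ell_2$ case was solved for identically distributed assets in [5]. Papp, Kondor and Caccioli [6] treated $\ell_1$ by replicas and allowed unequal volatilities. They found that the ban tends to eliminate volatile assets, and that the in-sample ES changes sign on the line $r=2r_c(\alpha)$. Their order parameters have no singularity on that line. They also found the reduction of the error disappointing, which raises the question whether another regularizer could do much better.

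For equal volatilities the question is empty, since a strong $\ell_2$ penalty returns the true optimum without using the data. We therefore keep the model of [6], with independent centered Gaussian returns, and ask for a guarantee over all volatilities in an interval $[1,M]$.

The purpose of this paper is to prove that $2r_c$ is the exact limit of convex regularization in this sense. Put

$$
\delta=\frac{2r_c}{r}-1,\qquad 
\Lambda=1+\frac{|\delta|+1/M}{(\delta_++1/M)^2}
=\begin{cases}1+\dfrac1{\delta+1/M},& r\le 2r_c,\\[2mm] 1+M+|\delta|M^2,& r\ge 2r_c,\end{cases}
\tag{1}
$$

where $x_+=\max(x,0)$. In the limit $N,T\to\infty$, the no-short portfolio has error $\tilde q_0=O(\Lambda)$ in every such market. There is one market, with only two volatility levels, in which all permutation invariant convex regularizers have error at least of order $\Lambda$. The constants depend only on $\alpha$ and an upper bound on $r$.

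The threshold $2r_c$, and the order $M^2$ above it, persist for arbitrary convex regularizers whose shape does not depend on the sample. Equal weights have error at most $M^2$. Above $2r_c$, therefore, these methods gain only a constant factor in the worst case over ignoring the data.

The closest lower bounds we know are those of Celentano and Montanari [7] for convex penalties in least-squares regression, extended to other designs in [8]. They concern coefficients drawn independently from a prior. Such a random choice cannot give our bound for general regularizers, as explained in Subsection 3.4. It is also known that convex penalties cannot promote sparsity on a simplex [9], but that observation gives no threshold or error bound. We borrow two tools: the Gaussian min-max theorem [10, 11], and a combinatorial argument of Alon, Hanneke, Holzman and Moran [12]. No replica calculation is used.

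## 2 Method and preliminaries

For vectors in $\mathbb R^N$ we write $\langle x,y\rangle=\frac1N\sum_i x_iy_i$ and $\|x\|^2=\langle x,x\rangle$. Products of vectors are componentwise, and $1_A$ is the indicator vector of a set $A$. A portfolio is a vector $w$ with $\langle 1,w\rangle=1$.

The loss of asset $i$ at time $t$ is $\sigma_iG_{ti}/\sqrt N$, with independent standard normal $G_{ti}$ and $1\le\sigma_i\le M$. Put $b_i=1/\sigma_i$, $v=\sigma w$ and $\kappa=1/(1-\alpha)$, where $0<\alpha<1$. The budget constraint reads $\langle b,v\rangle=1$, and it implies $\|v\|\ge1$. The historical ES is

$$
F(v)=\max_{\chi\in\mathcal X_T}\frac{\chi^\top Gv}{T\sqrt N},\qquad 
\mathcal X_T=\Big\{\chi\in[0,\kappa]^T:\ \sum_t\chi_t=T\Big\}.
$$

The true ES is proportional to $\|v\|$, whose minimum over portfolios is $1/\|b\|$. As in [6], the error is therefore

$$
\tilde q_0=\big(\mathrm{ES}_{out}/\mathrm{ES}^{(0)}\big)^2=\|v\|^2\|b\|^2\ge1 .
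$$

We let $N\to\infty$ and $N/T\to r\in(0,\bar r]$, with $\alpha$, $\bar r$ and $M$ fixed. The abbreviation *whp* means with probability tending to one, and random $o(1)$ terms tend to zero in probability. Since $\|G\|_{\rm op}/\sqrt T\to1+\sqrt r$, whp

$$
|F(v)-F(v')|\le L_0\|v-v'\|\quad\text{for all }v,v',\qquad L_0=\sqrt\kappa\,(2+\sqrt r).
\tag{2}
$$

A *convex regularizer* is a lower semicontinuous convex function $R$ on portfolios, with values in $(-\infty,\infty]$. We call $w$ *$R$-efficient* if $R(w)<\infty$ and no portfolio $w'$ with $R(w')\le R(w)$ has a smaller historical ES. This includes the minimizers of $F(\sigma w)+\eta R(w)$ for every $\eta>0$, and the minimizers under every constraint $R\le\ell$. A bound for all efficient portfolios thus covers every rule for tuning the strength.

A *$(\nu,M)$-market* has a set $A$ of $\lceil\nu N\rceil$ quiet assets with $\sigma_i=1$, and $\sigma_i=M$ on the complement $B$. In such a market $\|b\|^2\ge\nu$.

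We next replace the matrix $G$ by a single vector. Let $Z$ be standard normal, with distribution function $\Phi$. For nondecreasing $\chi:\mathbb R\to[0,\kappa]$ with $\mathbb E\chi(Z)=1$, put $\beta_\chi=\mathbb E[Z\chi(Z)]$ and $\gamma_\chi=(\mathbb E\chi(Z)^2)^{1/2}$. Define

$$
\psi(s)=\sup_\chi(\beta_\chi-s\gamma_\chi),\qquad r_c=\sup_\chi\,\beta_\chi^2/\gamma_\chi^2\in(0,\tfrac12].
$$

Subsection 3.1 confirms that this $r_c$ is the feasibility boundary. Since $\beta_\chi\ge0$ and $1\le\gamma_\chi\le\sqrt\kappa$,

$$
\psi(\sqrt{r_c})=0,\qquad s'-s\le\psi(s)-\psi(s')\le\sqrt\kappa\,(s'-s)\quad(s<s').
\tag{3}
$$

For a standard normal vector $h\in\mathbb R^N$, define the convex function

$$
H(v)=\sup_\chi\big(\beta_\chi\|v\|-\sqrt r\,\gamma_\chi\langle h,v\rangle\big)=\|v\|\,\psi\!\left(\sqrt r\,\frac{\langle h,v\rangle}{\|v\|}\right).
$$

We write $F_{\mathcal S}$ and $H_{\mathcal S}$ for the minima of $F$ and $H$ over a set $\mathcal S$.

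**Lemma 1.** *Fix $D$. The following hold uniformly over nonrandom, nonempty compact sets $\mathcal S\subset\{\|v\|\le D\}$. Each of $F_{\mathcal S}$ and $H_{\mathcal S}$ deviates from its mean by more than $x$ with probability at most $2e^{-cNx^2}$, where $c=c(D,\alpha,r)>0$. Moreover $\mathbb EF_{\mathcal S}\ge\mathbb EH_{\mathcal S}-o(1)$, and $\mathbb EF_{\mathcal S}=\mathbb EH_{\mathcal S}+o(1)$ if $\mathcal S$ is convex.*

*Proof.* The Gaussian min-max theorem [10, 11] states the following. For compact sets $\mathcal S$ and $\mathcal X$, and independent standard normal vectors $g$ and $h$, let

$$
\Gamma=\min_{v\in\mathcal S}\max_{\chi\in\mathcal X}\chi^\top Gv,\qquad 
\Gamma'=\min_{v\in\mathcal S}\max_{\chi\in\mathcal X}\big(|v|\,g^\top\chi-|\chi|\,h^\top v\big),
$$

where $|\cdot|$ is the Euclidean norm. Then $\mathbb P(\Gamma<x)\le2\mathbb P(\Gamma'\le x)$. If both sets are convex, also $\mathbb P(\Gamma>x)\le2\mathbb P(\Gamma'\ge x)$.

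Take $\mathcal X=\mathcal X_T$ and divide by $T\sqrt N$. Both quantities, as well as $H_{\mathcal S}$, are then $O(N^{-1/2})$-Lipschitz functions of their Gaussian variables. This gives the concentration. It also turns the tail comparisons into comparisons of the means, up to $O(N^{-1/2})$.

The normalized $\Gamma'$ is the minimum of $\|v\|\psi_T(\sqrt{N/T}\langle h,v\rangle/\|v\|)$, where

$$
\psi_T(s)=\max_{\chi\in\mathcal X_T}\big(g^\top\chi/T-s|\chi|/\sqrt T\big).
$$

Sort $g$ and regard it as a step function on $(0,1)$. Its $L^2$ distance $W_T$ from $\Phi^{-1}$ satisfies $\mathbb EW_T\to0$. By rearrangement, the maximizing $\chi$ can be taken nondecreasing. Averaging any nondecreasing function $(0,1)\to[0,\kappa]$ over the $T$ steps moves it by at most $\kappa/\sqrt T$ in $L^2$. Hence

$$
|\psi_T(s)-\psi(s)|\le\sqrt\kappa\,W_T+(1+|s|)\kappa/\sqrt T .
$$

Together with (3), this shows that the normalized $\Gamma'$ and $H_{\mathcal S}$ differ by $o(1)$ in mean, uniformly in $\mathcal S$. ∎

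Thus a lower bound on $H_{\mathcal S}$ that holds whp passes to $F_{\mathcal S}$, up to $o(1)$. For convex $\mathcal S$, so does an upper bound.

## 3 Results

We begin with stationarity conditions common to all convex regularizers, and then treat the individual cases.

Put $s_1=2\sqrt{\bar r}$, $\beta_0=\frac12(\psi(s_1)+s_1)$ and $c_0=\beta_0^2/(\kappa\bar r)$. Taking $\chi=1+x\,\mathrm{sign}(\cdot)$ with small $x>0$ gives $2\beta_0\ge x\sqrt{2/\pi}-s_1x^2/2>0$.

Given $h$, we call a point $v$ of a convex set $\mathcal C$ *$\zeta$-stationary in $\mathcal C$* if some positive multiple $u$ of $v$ satisfies

$$
c_0\le\|u\|^2\le\frac{r_c}r=\frac{1+\delta}2,
\tag{4}
$$

$$
\langle u-h,\,v'-v\rangle\ge-\zeta\quad\text{for all }v'\in\mathcal C .
\tag{5}
$$

**Lemma 2.** *For all $D\ge1$ and $\zeta>0$ there is $\omega>0$ with the following property. Take a nonrandom family of $e^{o(N)}$ pairs of compact sets $\mathcal S\subset\mathcal C\subset\{1\le\|v\|\le D\}$, with $\mathcal C$ convex. Suppose that whp no $\mathcal S$ contains a point that is $\zeta$-stationary in its $\mathcal C$. Then whp $F_{\mathcal S}>F_{\mathcal C}+\omega$ for all the pairs.*

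*Proof.* Assume $\|h\|\le2$. We show that, for small $\omega$, every $v\in\mathcal C$ with $H(v)\le H_{\mathcal C}+3\omega$ is $\zeta$-stationary.

Apply the minimax theorem to $\mathcal C$ and the closed convex hull of the points $(\beta_\chi,\gamma_\chi)$. It yields numbers with $0\le\beta\le\sqrt{r_c}\,\gamma$ and $1\le\gamma\le\sqrt\kappa$ such that

$$
\mathcal L(x)=\beta\|x\|-\sqrt r\,\gamma\langle h,x\rangle
$$

satisfies $\mathcal L\le H$ and $\min_{\mathcal C}\mathcal L=H_{\mathcal C}$. Set $u=\beta v/(\sqrt r\,\gamma\|v\|)$. The upper bound in (4) is immediate.

Let $s=\sqrt r\langle h,v\rangle/\|v\|\le s_1$. Since $\mathcal L(v)\ge H(v)-3\omega$ and $\|v\|\ge1$, we have $\beta\ge\psi(s)+s\gamma-3\omega$. For $s\ge0$, (3) gives $\psi(s)+s\gamma\ge\psi(s)+s\ge2\beta_0$. For $s<0$ we have $\psi(s)=\psi(0)-s\sqrt\kappa$, because $\kappa1_{\{Z>\Phi^{-1}(\alpha)\}}$ maximizes both $\beta_\chi$ and $\gamma_\chi$. In that case $\psi(s)+s\gamma\ge\psi(0)\ge2\beta_0$. Thus $\beta\ge\beta_0$ once $3\omega\le\beta_0$, which proves (4).

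Now use $\|v+d\|\le\|v\|+\langle v,d\rangle/\|v\|+\|d\|^2/(2\|v\|)$ with $d=\sqrt\omega\,(v'-v)$. It gives

$$
-3\omega\le\mathcal L(v+d)-\mathcal L(v)\le\sqrt{\omega r}\,\gamma\,\langle u-h,v'-v\rangle+2\sqrt\kappa D^2\omega .
$$

This implies (5) for small $\omega$.

The nonnegative variables $H_{\mathcal S}-H_{\mathcal C}$ therefore all exceed $3\omega$ whp. By Lemma 1, $\mathbb EF_{\mathcal S}-\mathbb EF_{\mathcal C}\ge2\omega$ for large $N$. Concentration and a union bound finish the proof. ∎

Condition (4) suggests where the thresholds lie. Without a regularizer, $u$ must carry the whole noise vector $h$, of squared norm $1$, which requires $r\le r_c$. Under the ban it carries only $h_+$, of squared norm $1/2$. We will see that convex regularization cannot remove the other half while still singling out the quiet assets.

### 3.1 Without regularization

If $r<r_c$, Lemma 1 on the unit sphere gives $F(v)\ge(\psi(\sqrt r)-o(1))\|v\|$ for all $v$. For a single nonrandom $v$ it gives $F(v)=(\psi(0)+o(1))\|v\|$. Comparing with the true optimum, we find that whp the minimum is attained and

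$$
\tilde q_0\le\big(\psi(0)/\psi(\sqrt r)\big)^2+o(1).
\tag{6}
$$

If $r>r_c$, the minimum of $H$ over the unit ball of the hyperplane $\langle b,v\rangle=0$ tends to $\psi(\sqrt r)<0$. Then whp some zero-cost position has $F<0$, and the problem is unbounded. So $r_c$ is the boundary studied in [2, 6].

### 3.2 No short selling

**Theorem 1.** *There is $C=C(\alpha,\bar r)$ such that, for all $r\le\bar r$, all $M\ge1$ and all volatilities in $[1,M]$, whp every minimizer of the historical ES over $w\ge0$ has $\tilde q_0\le C\Lambda$.*

*Proof.* Let $\hat v$ be a minimizer. Put $n=b/\|b\|$, $m=\langle n,1\rangle/\sqrt{2\pi}$ and $a=\sqrt{\delta_+}$. From $\|b\|^2\le\langle b,1\rangle\le M\langle b,1\rangle^2$ we get $1/M\le2\pi m^2\le1$.

Consider the trial vector $z=h_++a\,n\,1_{\{h>0\}}$. Up to $o(1)$,

$$
\langle h,z\rangle=\tfrac12+am,\qquad\|z\|^2=\tfrac12+2am+\tfrac12a^2,\qquad\langle n,z\rangle=m+\tfrac12a .
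$$

It follows, again up to $o(1)$, that

$$
r\,\frac{\langle h,z\rangle^2}{\|z\|^2}\ge\frac{r_c}{(1+\delta)(1+\delta_+)},\qquad
\frac{\|z\|^2}{\langle n,z\rangle^2}\le\frac{2\pi(1+\delta_+)}{\delta_++1/M}\le2\pi\Lambda .
$$

So $z/\langle b,z\rangle$ lies whp in the convex set $\{v\ge0:\langle b,v\rangle=1,\ \|v\|\le3M\sqrt\Lambda\}$. Lemma 1 and (3) give

$$
F(\hat v)\le\frac{\sqrt{2\pi\Lambda}}{\|b\|}\,\sqrt{\kappa r_c}\;\frac{\delta_+}{1+\delta}+o(1).
\tag{7}
$$

*The case $\delta>0$.* Every unit vector $e\ge0$ has $\langle h,e\rangle\le\|h_+\|=2^{-1/2}+o(1)$. By Lemma 1 and (3),

$$
\frac{F(\hat v)}{\|\hat v\|}\ge\psi\big(\sqrt{r/2}\big)-o(1)\ge\frac{\sqrt{r_c}\,\delta}{2(1+\delta)}-o(1).
$$

With (7), this gives $\tilde q_0\le8\pi\kappa\Lambda+o(1)$.

*The case $\delta\le0$.* Put $d=|\delta|+1/M$ and $\hat e=\hat v/\|\hat v\|$. Then $\tilde q_0=\|b\|^2/\langle b,\hat e\rangle^2$, and $F(\hat e)\le o(1)$ by (7).

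Let $e\ge0$ be any unit vector with $H(e)\le\xi$, where $\xi>0$ is a sufficiently small constant. By (3), $\langle h,e\rangle\ge\sqrt{(1+\delta)/2}-\xi/\sqrt r$. Hence $\langle h,e\rangle\ge\rho_0:=\frac12\sqrt{r_c/\bar r}$, and

$$
\|\sqrt2\,h_+-e\|^2\le2-2\sqrt{1+\delta}+3\xi/\sqrt r+o(1)\le2d .
\tag{8}
$$

Choose $L>0$ with $\mathbb E(Z-L)_+^2<\rho_0^2/4$. The inequality $\langle h,e\rangle\le L\langle1,e\rangle+\|(h-L)_+\|$ shows that whp $\langle b,e\rangle\ge c_1/M$, where $c_1=\rho_0/(2L)$.

For every $i$ we also have $1_{\{h_i\ge\sqrt2\}}\le e_i+(\sqrt2(h_i)_+-e_i)^2$. Multiply by $b_i\le1$, average, and use $\mathbb P(Z\ge\sqrt2)>1/14$. Whp this gives $\|b\|^2\le\langle b,1\rangle\le14(\langle b,e\rangle+2d)$. Therefore

$$
\frac{\|b\|^2}{\langle b,e\rangle^2}\le14\left(\frac M{c_1}+\frac{2dM^2}{c_1^2}\right)<C\Lambda
$$

for a suitable $C$.

So whp $H>\xi$ on the nonrandom set of unit vectors $e\ge0$ with $\|b\|^2\ge C\Lambda\langle b,e\rangle^2$. By Lemma 1, whp $F>\xi/2$ on this set, and $\hat e$ lies outside it. ∎

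At $\delta=0$, letting $\xi\to0$ in (8) gives by the same argument $\tilde q_0=\pi\|b\|^2/\langle b,1\rangle^2+o(1)$. For equal volatilities this proves the replica value $\pi$ of [6].

### 3.3 Permutation invariant regularizers

This class contains the $\ell_p$ norms with $p\ge1$, the two-slope $\ell_1$ penalty of [6], the elastic net, entropy penalties, common bounds on the weights, and all their sums.

**Theorem 2.** *There is $c=c(\alpha,\bar r)>0$ such that for all $r\le\bar r$ and $M\ge1$ there is $\nu$ with the following property. In the $(\nu,M)$-market, whp, every portfolio that is $R$-efficient for some permutation invariant convex $R$ has $\tilde q_0\ge c\Lambda$.*

One event serves all $R$. The regularizer may therefore be chosen with knowledge of both the sample and the true volatilities.

*Proof.* If $\delta>1$, then $\Lambda\le2$ and there is nothing to prove. Assume $\delta\le1$, and put

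$$
\nu=\tfrac18(|\delta|+1/M),\qquad\zeta=\tfrac1{10}\min(\nu^3,M^{-2}),\qquad K=c_0(\Lambda-1)/512 .
$$

Since $\tilde q_0\ge1$, it suffices to exclude $\tilde q_0\le K$, and we may assume $K\ge1$.

Let $\Pi(w)$ be the convex hull of the permutations of $w$. On this set $R\le R(w)$, so an efficient $w$ minimizes the historical ES over $\Pi(w)$.

*Step 1: whp, every $w$ for which $\sigma w$ is $\zeta$-stationary in $\sigma\Pi(w)$ has $\tilde q_0\ge4K$.*

Let $u=\lambda\sigma w$ satisfy (4) and (5). Then $0<\lambda=\langle b,u\rangle\le\|u\|\le1$. Define

$$
I=\Big\{i\in B:u_i\le\min\big(h_i-\nu,\tfrac1\nu\big)\Big\},\qquad
J=\Big\{j\in A:u_j\ge\max\big(h_j-\tfrac{\nu M}2,\tfrac2{\nu M}\big)\Big\}.
$$

Put $\mu=\sigma(u-h)$. For $i\in I$ and $j\in J$,

$$
w_j-w_i\ge\frac1{\lambda\nu M},\qquad\mu_j-\mu_i\ge\frac{\nu M}2 .
$$

Exchanging $w_i$ and $w_j$ thus lowers $\langle\mu,w\rangle$ by at least $1/(2N)$. We can exchange $\min(|I|,|J|)$ disjoint pairs, so (5) gives $\min(|I|,|J|)\le2\zeta N$. We bound $m_A=\langle1_A,u\rangle$ in each of the two cases.

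Suppose $|J|\le2\zeta N$. On $A\setminus J$ we have $u_j\le2/(\nu M)+(h_j-\nu M/2)_+$. Using $(z-x)_+\le z_+^2/(4x)$ for $x>0$, and Cauchy–Schwarz on $J$, we obtain

$$
m_A\le\frac2M+\frac1{4M}+\sqrt{2\zeta}+o(1)\le\frac3M .
$$

Suppose instead $|I|\le2\zeta N$. On $B\setminus I$ we have $u_i^2\ge f(h_i)^2$, where $f(z)=(\min(z-\nu,1/\nu))_+$. Since $0\le z_+-f(z)\le\nu+\nu z_+^2/4$,

$$
\mathbb Ef(Z)^2\ge\tfrac12-2\nu\,\mathbb EZ_+-\tfrac\nu2\,\mathbb EZ_+^3\ge\tfrac12-1.2\,\nu .
$$

As $f\le1/\nu$, it follows that

$$
\|u1_B\|^2\ge(1-\nu)(\tfrac12-1.2\,\nu)-2\zeta/\nu^2-o(1)\ge\tfrac12-2\nu .
$$

By (4), $\|u1_A\|^2\le\delta/2+2\nu$, and hence $m_A^2\le(\nu+1/N)(\delta/2+2\nu)$. If $\delta\ge0$, then $\delta/2\le4\nu$, so $m_A\le8\nu=\delta+1/M$. If $\delta<0$, then $\delta/2+2\nu=(1/M-|\delta|)/4$ must be nonnegative. This forces $\nu\le1/(4M)$ and $m_A\le1/M$.

In all cases $\lambda\le m_A+1/M\le4(\delta_++1/M)$. Therefore

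$$
\tilde q_0=\frac{\|u\|^2\|b\|^2}{\lambda^2}\ge\frac{c_0\nu}{16(\delta_++1/M)^2}=4K .
$$

We used only two laws of large numbers for $h$, so the event does not depend on $w$.

*Step 2: passage to the sample.*

Fix a small $\xi>0$. Given $w$ with $\tilde q_0\le K$, round its coordinates down to multiples of $\xi$, and add a common constant to restore the budget. The result $w'$ satisfies $\|w'-w\|\le\xi$, and has $\tilde q_0\le2K$ if $\xi$ is small.

Since $|w_i|\le M\sqrt{KN}$, the rounded coordinates take $O(\sqrt N)$ possible values. The set $\Pi(w')$ depends only on their multiplicities. There are therefore only $(N+1)^{O(\sqrt N)}=e^{o(N)}$ sets $\mathcal C=\sigma\Pi(w')$. All of them lie in $\{1\le\|v\|\le M^2\sqrt{2K}\}$.

Let $\mathcal S$ be the part of $\mathcal C$ where $\tilde q_0\le2K$. By Step 1 and Lemma 2, whp $F(\sigma w')>F_{\sigma\Pi(w')}+\omega$ for all $w'$, with $\omega$ independent of $\xi$.

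The sets $\Pi(w)$ and $\Pi(w')$ are within Hausdorff distance $\xi$. If $w$ minimized the historical ES over $\Pi(w)$, then (2) would give $F(\sigma w')\le F_{\sigma\Pi(w')}+2L_0M\xi$. This is a contradiction for small $\xi$. ∎

### 3.4 A generic convex regularizer

Without permutation invariance, no single market can defeat all regularizers. Placing the quiet assets at random does not work either. For $r>r_c$, one could then use only the first $\lfloor r_cT\rfloor$ assets, without short selling. These assets carry a fraction $r_c/r+o(1)$ of $\sum_ib_i^2$, so Theorem 1 bounds the error independently of $M$. The quiet set has to be chosen in response to $R$.

**Theorem 3.**

*(a) Let $r>2r_c$. There are $\nu,c>0$, depending only on $\alpha$ and $r$, with the following property. For every $M\ge1$ and every sequence of nonrandom convex regularizers $R=R_N$, there is a sequence of $(\nu,M)$-markets in which whp every $R$-efficient portfolio has $\tilde q_0\ge cM^2$.*

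*(b) Let $r\le2r_c$ and $K<2r_c/(2r_c-r)$, with $K$ arbitrary if $r=2r_c$. There are $\nu$ and $M_0$, depending only on $\alpha$, $r$ and $K$, such that the same statement holds for all $M\ge M_0$ with the bound $\tilde q_0\ge K$.*

We need a counting lemma. It is the disambiguation argument for partial concept classes from [12], which we reproduce in the form needed here. Say that $Y\subset\mathbb R^N$ *shatters $A$ at margin $\tau>0$* if, for every choice of signs $(\epsilon_i)_{i\in A}$, some $y\in Y$ has $\epsilon_iy_i\ge\tau$ on $A$. Let $\mathrm{ent}$ be the binary entropy in bits, and put $\nu^*=\mathrm{ent}(\mathrm{ent}(\nu))$.

**Lemma 3.** *Let $\nu\le\frac12$ and $\mathrm{ent}(\nu)\le\frac12$. Suppose $Y$ shatters no set of size $\lceil\nu N\rceil$ at margin $\tau$. Then there is a set $\Sigma$ of at most $2^{N\nu^*}$ sign vectors such that every $y\in Y$ has an $\epsilon\in\Sigma$ with $\epsilon_iy_i>-\tau$ for all $i$.*

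*Proof.* For $Y'\subset Y$, let $n(Y')$ count the sets that $Y'$ shatters. Then $n(Y)\le2^{N\mathrm{ent}(\nu)}$, and $n(Y')\ge1$ if $Y'$ is nonempty.

Put $Y'_{i,\pm}=\{y\in Y':\pm y_i\ge\tau\}$. Neither of these two classes shatters a set containing $i$. If both shatter $A$, then $Y'$ shatters $A\cup\{i\}$. Hence $n(Y')\ge n(Y'_{i,+})+n(Y'_{i,-})$.

Given $y$, start with $Y'=Y$ and run through $i=1,\dots,N$. Guess the sign whose class has the larger count, taking $+$ in a tie. If $y$ lies in the other class, record a mistake, let $\epsilon_i$ be the other sign, and replace $Y'$ by that class. Otherwise let $\epsilon_i$ be the guess.

The vector $y$ stays in $Y'$, and each mistake at least halves $n(Y')$. So there are at most $N\mathrm{ent}(\nu)$ mistakes. Their positions determine $\epsilon$, which gives the bound on $|\Sigma|$. ∎

*Proof of Theorem 3.* We exclude $\tilde q_0\le K$, where we may assume $K\ge1$. Put $\theta=\sqrt{K/\nu}/M$. Both $\nu$ and $\theta$ will be small. In (a) they are constants and $K=\nu\theta^2M^2$. In (b), $\theta$ is made small by taking $M$ large.

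*Step 1: choice of the market.*

For each $A$ of size $\lceil\nu N\rceil$, let $U_A$ be the compact set of portfolios that have $\tilde q_0\le K$ when $A$ is the quiet set. With $\sigma^A$ denoting the volatilities of that market, every $w\in U_A$ satisfies

$$
\|w\|\le\|\sigma^Aw\|\le\theta M,\qquad\|w1_{A^c}\|\le\theta .
\tag{9}
$$

Let $w^A$ minimize $R$ over $U_A$. Choose the quiet set $A_0$ to maximize $R(w^A)$, and call the maximum $\ell_0$. From now on $\sigma=\sigma^{A_0}$ and $B=A_0^c$. If $\ell_0=\infty$, then $U_{A_0}$ contains no efficient portfolio and we are done. Otherwise, every sublevel set of $R$ that meets $U_{A_0}$ contains all the $w^A$.

*Step 2: whp, no $v\in\sigma U_{A_0}$ is $1$-stationary in a convex set containing all the $\sigma w^A$.*

Suppose that $v$ is such a point, with multiple $u$, and that $\|h\|\le2$. Put $y=\sigma(h-u)/M$ and $L=2+\sqrt{r_c/r}$. Then $\|y\|\le L$. By (5) and (9), $M\langle y,w^A\rangle\le\langle h-u,v\rangle+1\le2L\theta M$. So $y$ belongs to the nonrandom set

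$$
Y=\{y:\ \|y\|\le L,\ \ \langle y,w^A\rangle\le2L\theta\ \text{ for all }A\}.
$$

For $\theta<1/4$, this set shatters no $A$ of size $\lceil\nu N\rceil$ at margin $\tau=4L\theta$. Otherwise, matching the signs of $w^A$ on $A$ and using (9) and the budget, we would find $y'\in Y$ with

$$
\langle y',w^A\rangle\ge\tau(1-\theta)-L\theta>2L\theta .
$$

Let $\Sigma$ be given by Lemma 3, and let $\epsilon\in\Sigma$ correspond to $y$. On $B$ we have $u_i=h_i-y_i$, and hence $|u_i|\ge(-\epsilon_ih_i)_+-\tau$.

For fixed $\epsilon$, the quantity $\|(-\epsilon h)_+1_B\|$ is $N^{-1/2}$-Lipschitz in $h$, with mean $\sqrt{(1-\nu)/2}+o(1)$. Gaussian concentration and a union bound over $\Sigma$ give, whp,

$$
\|u1_B\|\ge\rho:=\sqrt{(1-\nu)/2}-3\sqrt{\nu^*}-4L\theta .
$$

As $\nu,\theta\to0$, we have $\rho^2\to1/2$. In case (a) this contradicts (4), since $r_c/r<1/2$. In case (b), (4) gives

$$
\frac1{\sqrt K}\le\frac{\langle b,u\rangle}{\|b\|\|u\|}\le\frac{\|u1_{A_0}\|}{\|u\|}+\frac{\|b1_B\|}{\|b\|}\le\sqrt{1-\rho^2r/r_c}+\theta .
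$$

The right side tends to $\sqrt{1-r/(2r_c)}<1/\sqrt K$, which is again a contradiction.

*Step 3: all strengths at once.*

For $\ell\ge\ell_0$, put $\mathcal C_\ell=\{\sigma w:R(w)\le\ell,\ \|w\|\le\theta M\}$. These nested compact convex sets contain all the $\sigma w^A$. Take $\omega$ from Lemma 2, with $\zeta=1$ and $D=\theta M^2$.

The function $\ell\mapsto\mathbb EF_{\mathcal C_\ell}$ is monotone and bounded uniformly in $N$. Split $[\ell_0,\infty)$ into a bounded number of intervals, on each of which it varies by at most $\omega/2$. For each interval, let $\mathcal C^-$ be the intersection of its sets and $\mathcal C^+$ the closure of their union. Compactness and monotone convergence give $\mathbb EF_{\mathcal C^-}-\mathbb EF_{\mathcal C^+}\le\omega/2$. By concentration, Step 2 and Lemma 2, whp

$$
F_{\mathcal C^-}<F_{\mathcal C^+}+\omega<F_{\mathcal C^+\cap\sigma U_{A_0}}
$$

for all the intervals.

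An efficient $w\in U_{A_0}$ would have $\ell=R(w)\ge\ell_0$. For the interval containing $\ell$, it would satisfy $\sigma w\in\mathcal C^+\cap\sigma U_{A_0}$ and $F(\sigma w)=F_{\mathcal C_\ell}\le F_{\mathcal C^-}$. This is impossible. ∎

### 3.5 The $\ell_p$ penalties with $p>1$

These penalties make the problem solvable at every $r$ [4]. Nevertheless, they do not enlarge the region $r<r_c$ in which (6) already gives a uniform bound.

**Theorem 4.** *Let $1<p<\infty$, $R(w)=\frac1N\sum_i|w_i|^p$ and $r>r_c$. There are $\nu,c>0$, depending only on $\alpha$, $r$ and $p$, such that for every $M\ge1$, in the $(\nu,M)$-market, whp every $R$-efficient portfolio has $\tilde q_0\ge cM^2$.*

*Proof.* Truncate the coordinates of $h$ to $[-L,L]$, add $a>0$ to each, and set those in $A$ to zero. For small $\nu,a$ and large $L$, the value of $H$ at this vector converges to a negative number, because $\psi(\sqrt r)<0$.

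Apply Lemma 1 to the convex set $\{z:z1_A=0,\ |z_i|\le L+a,\ \langle1,z\rangle\ge a/2\}$, and rescale the minimizer to meet the budget. Whp we obtain a portfolio $z$ supported on $B$ with $|z_i|\le L_1$ and $F(z)\le-c_2$. The positive constants $L_1$ and $c_2$ do not depend on $M$.

Choose $\tau\in(0,1)$ with $(\tau L_1)^p\le2^{-p-1}\tau$, which is possible since $p>1$. Then choose $0<\theta<\min(\tau/2,\ \tau c_2/(2L_0))$.

Let $w$ have $\tilde q_0\le\nu\theta^2M^2$. Then (9) holds, so $m=\langle1_A,w\rangle\ge1-\tau/2$ and $R(w1_A)\ge m^p\ge2^{-p}$. The portfolio $w'=\frac{1-\tau}m\,w1_A+\tau z$ satisfies

$$
R(w')\le(1-\tau/2)R(w1_A)+(\tau L_1)^p\le R(w).
$$

By (2), it also satisfies

$$
F(\sigma w')\le L_0\theta M-\tau c_2M<-L_0\theta M\le F(\sigma w).
$$

So $w$ is not efficient. ∎

### 3.6 A cardinality constraint

Convexity cannot be dropped from Theorems 2 and 3. The following example uses the restricted-eigenvalue reasoning familiar from sparse regression [13].

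**Theorem 5.** *Let $r>0$, and choose $\nu\in(0,1)$ with $2\sqrt{r\nu}\,\big(1+\sqrt{2\ln(1/\nu)}\big)\le\sqrt{r_c}$. For arbitrary volatilities, whp the historical ES attains its minimum over portfolios with at most $\lceil\nu N\rceil$ nonzero weights, and every minimizer has $\tilde q_0\le5\kappa/\nu$.*

*Proof.* Put $L=\sqrt{2\ln(1/\nu)}$, so that $\mathbb E(|Z|-L)_+^2\le e^{-L^2/2}=\nu$. Every unit vector $e$ with at most $\lceil\nu N\rceil$ nonzero entries satisfies

$$
\langle h,e\rangle\le L\langle1,|e|\rangle+\|(|h|-L)_+\|\le(L+1)\sqrt\nu+o(1).
$$

By Lemma 1 and (3), $F(v)\ge(\frac12\sqrt{r_c}-o(1))\|v\|$ for all $v$ of this sparsity. In particular, whp the minimum is attained.

Let $A$ consist of the $\lceil\nu N\rceil$ least volatile assets. The vector $v^\circ=b1_A/\|b1_A\|^2$ is feasible and has $\tilde q_0\le1/\nu$. Moreover

$$
F(v^\circ)=(\psi(0)+o(1))\|v^\circ\|\le(\sqrt{\kappa r_c}+o(1))\|v^\circ\| .
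$$

Every minimizer therefore has $\|v\|^2\le(4\kappa+o(1))\|v^\circ\|^2$. ∎

## 4 Discussion

For independent centered Gaussian returns, we have found the value of $r$ up to which the worst-case error can be kept bounded as the spread $M$ of the volatilities grows.

| Regularizer | Threshold |
|---|---|
| None | $r_c(\alpha)$ |
| $\ell_p$ with $1<p<\infty$, any strength | $r_c(\alpha)$ |
| Ban on short selling | $2r_c(\alpha)$ |
| Best convex regularizer, nonrandom or permutation invariant | $2r_c(\alpha)$ |
| Cardinality constraint adapted to $r$ | none |

In [6] the line $2r_c$ marks only a change of sign of the in-sample risk. The present results show that it is also a critical line of the worst-case error. Its singularity is rounded off at finite $M$, with $1/M$ acting like an external field. By (1), the crossover has width $|\delta|\sim1/M$ and height $\tilde q_0\sim M$. The doubling of the phase diagram found in [6] is thus the most that convex regularization, in either of our two classes, can deliver uniformly in the volatilities.

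These statements have limits. They are worst-case results, and in a particular market another regularizer may well beat the ban. The constants are not optimized and give no useful numerical bound at moderate $M$. The lower bounds extend to any larger class of markets, but Theorem 1 is proved only for independent Gaussian returns.

The barrier belongs to the method, since Theorem 5 shows that the data contain enough information to cross it. Convex penalties that both depend on the sample and distinguish between assets, such as penalties weighted by estimated volatilities, are not covered.

Finally, the full crossover law (1) is established for permutation invariant regularizers. For general nonrandom convex regularizers we have proved the threshold, the order $M^2$ above it, and the divergence $1/\delta$ below it as $M\to\infty$. Whether one of them can beat the order $M$ exactly on the line remains open.
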